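\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\Ch}{\widehat{C}_n}
\newcommand{\Piv}{\mathcal P_{\mathrm{IV}}}
\newcommand{\One}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb E\!\left[#1\right]}
\newcommand{\PP}[1]{\mathbb P\!\left\{#1\right\}}
\newcommand{\leb}[1]{\operatorname{Leb}(#1)}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{Distribution-free prediction with an instrument:\\ a short proof of the identification threshold}
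\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit predictive inference for outcomes that are missing not at random, given an instrumental variable (IV). Lee, Dobriban, and Tchetgen Tchetgen showed that a valid oracle prediction set can have finite expected width when an \emph{identification index} exceeds the target coverage level, and cannot when the index falls below it. They also found the optimal width in the case of equality. We give a short, self-contained proof of all three statements. A single uniform random variable represents the index as the fraction of units that respond under some value of the instrument. The outcomes of the other units can be overwritten at will, without affecting the data or the IV condition. This observation replaces the density constructions and case distinctions of the original proof, and it applies to arbitrary outcome distributions. We also shorten the proof of the coverage bound for their doubly robust procedure.
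\end{abstract}

\section{Introduction}

Suppose that an outcome $Y_{n+1}$ is to be predicted from features $X_{n+1}$, using a sample in which the outcome $Y_i$ was recorded only if a response indicator $R_i$ equals one. We would like a set $\Ch(X_{n+1})$ of finite expected Lebesgue measure that contains $Y_{n+1}$ with probability at least $1-\alpha$, however the response depends on the outcome.

Without further structure, the limits of this task are easy to see. The outcomes of nonrespondents could lie anywhere on the real line, so a set of finite measure cannot rely on covering any of them. All of its guaranteed coverage must come from respondents, and this requires $\PP{R=1}\ge1-\alpha$.

An instrumental variable (IV) is a fully observed variable $Z$ that may influence the response but satisfies $Z\indep Y\mid X$. The interviewer assigned to a survey participant is the usual example. \citet{lee2026} proved that an instrument replaces the response rate $\PP{R=1}$ by a possibly larger number $\Gamma_P$, their \emph{identification index}. The smallest expected width of a valid oracle prediction set is infinite if $\Gamma_P<1-\alpha$, is finite if $\Gamma_P>1-\alpha$, and equals an explicit quantity $\Lambda_P$ if $\Gamma_P=1-\alpha$.

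In this work, we show that the easy argument above already proves their theorem, once respondents are replaced by \emph{reachable} units: those that respond under at least one value of the instrument.

\paragraph{Notation}
Let $[n]=\{1,\ldots,n\}$ and $u_+=\max\{u,0\}$, and let $\operatorname{Leb}$ be Lebesgue measure on $\R$. We identify a set-valued map $x\mapsto C(x)\subset\R$ with its graph $C=\{(x,y):y\in C(x)\}$. All sets and functions are taken to be measurable.

\subsection{Main contributions}

\paragraph{A short proof of the complete characterization}
We prove the main result of \citet[Corollary~3.5]{lee2026}, restated here as Theorem~\ref{thm:main}. Their impossibility argument normalizes a residual density for each instrument group, mixes it with a point mass, and sets aside the two cases in which a denominator vanishes. It verifies the IV condition by computing the conditional law of the new outcome. It then takes the mixture apart again, using two more families of auxiliary variables, to bound the coverage. The boundary case has a separate argument.

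We obtain the same alternative distribution by overwriting the outcome on a single event, which is defined without reference to $Z$. The IV condition, the equality of the observed data, and the coverage bound can then each be read off the definition. The resulting inequality (Theorem~\ref{thm:necessary}) gives both lower bounds. The whole proof is in Appendices~\ref{sec:proof_necessary}--\ref{sec:proof_main}, and it uses only basic measure theory.

\paragraph{Consequences of the argument}
No densities are assumed, even in the boundary case. Below the threshold, the inequality shows that the prediction set has infinite measure with probability at least $1-\alpha-\Gamma_P$. Above the threshold, it gives the exact optimal width (Proposition~\ref{prop:exact}).

\paragraph{A shorter proof of doubly robust coverage}
Independently of the characterization, we reprove the guarantee for the practical procedure of \citet[Theorem~4.2]{lee2026}. Conditioning on the test score removes the need to study the distribution of the calibrated threshold (Section~\ref{sec:dr}).

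\subsection{Related work}

The problem, the index, and the statements of Theorems~\ref{thm:main} and~\ref{thm:dr} and Proposition~\ref{prop:score} are due to \citet{lee2026}. Theirs is the only earlier proof of the characterization that we know. We keep their strategy of moving unidentified mass to an arbitrary point, as well as the averaging over a long interval from their boundary case. The weighting identity in Appendix~\ref{sec:proof_sufficient} appears in their Appendix~C, for a different purpose. Other infinite-length results include those of \citet{lei2014} for conditional coverage and of \citet{tao2026} for individual treatment effects.

The index has its origin in partial identification. \citet{manski2003} and \citet{kitagawa2008,kitagawa2021} describe the outcome distributions compatible with an instrument through the envelope of the observed subdensities; without covariates, $\Gamma_P$ is Kitagawa's integrated envelope. We do not use their description of the identified set.

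Our construction adapts two familiar devices. One is the representation of selection by a uniform variable crossing a threshold \citep{heckman2005,vytlacil2002}. The other is the class of never-takers \citep{angrist1996}, whose outcomes under treatment are unrestricted by the data; such latent types are also used by \citet{kitagawa2021}. The usual threshold model is a substantive restriction, equivalent to the independence and monotonicity conditions for local average treatment effects \citep{vytlacil2002}. We let the threshold depend on the outcome, so that every IV distribution has such a representation.

Optimal prediction sets are classically given by density level sets and the Neyman--Pearson argument; see, e.g., \citet{sadinle2019} and \citet{tibshirani2026}. \citet{liu2025} study the corresponding question for interval-valued outcomes. For doubly robust calibration under covariate shift, see \citet{yang2024}.

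\section{Problem setting}

We work in the model of \citet{lee2026}. Let $\X$ be a measurable space, let $\Z$ be a finite set, and fix $\alpha\in(0,1)$. The tuples $(X_i,Z_i,R_i,Y_i)_{i\in[n+1]}$ are i.i.d.\ with law $P$ on $\X\times\Z\times\{0,1\}\times\R$. The sample consists of $O_i=(X_i,Z_i,R_i,R_iY_i)$ for $i\in[n]$, and we write $P_O$ for the law of $O_1$.

\begin{assumption}[Instrumental variable]\label{asm:iv}
Under $P$, we have $Z\indep Y\mid X$.
\end{assumption}

Let $\Piv$ be the class of all such laws. Neither relevance of the instrument nor overlap is assumed.

\subsection{Distribution-free coverage with oracle information}

An \emph{oracle algorithm} $\A$ receives the sample, the law $P_O$, and an independent random seed. It returns a prediction set $\Ch\subset\X\times\R$. For each $P_O$, the indicator of $y\in\Ch(x)$ is understood to be jointly measurable in $(x,y)$, the sample, and the seed. An algorithm may ignore $P_O$, so lower bounds for oracle algorithms apply to ordinary ones as well.

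\begin{definition}\label{def:valid}
An oracle algorithm is \emph{valid} if $\PP{Y_{n+1}\in\Ch(X_{n+1})}\ge1-\alpha$ under every $P\in\Piv$. The class of valid oracle algorithms is denoted by $\Omega_\alpha$.
\end{definition}

With $\lambda=P_X\otimes\operatorname{Leb}$, the expected width of $\A$ under $P$ is
\[
L_P(\A)=\EE{\leb{\Ch(X_{n+1})}}=\EE{\lambda(\Ch)}.
\]

\section{Possibility of informative inference}\label{sec:theory}

\subsection{Overview}

We attach to each $P\in\Piv$ a measure $\mu_P$ of total mass $\Gamma_P$. For prediction sets of finite measure, validity turns out to impose exactly one constraint at $P$, namely $\mathbb E[\mu_P(\Ch)]\ge1-\alpha$. The three regimes correspond to $\mu_P$ having too little mass to meet this constraint, exactly enough, or more than enough.

\subsection{The identification index as a response rate}\label{sec:index}

Fix $P\in\Piv$, and choose $[0,1]$-valued versions of
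\[
\kappa_z(x)=\PP{Z=z\mid X=x},\qquad r_z(x,y)=\PP{R=1\mid X=x,Y=y,Z=z}.
\]
Where $\kappa_z(x)=0$, the second probability is undetermined, and we set $r_z(x,y)=0$. Thus only instrument values that occur at $x$ contribute to $r(x,y)=\max_{z\in\Z}r_z(x,y)$.

\begin{definition}[Identification index]
For $B\subset\X\times\R$, let
\[
\mu_P(B)=\EE{r(X,Y)\One{(X,Y)\in B}}.
\]
The \emph{identification index} is the total mass $\Gamma_P=\EE{r(X,Y)}$.
\end{definition}

To interpret the index, draw $(X,Z,Y)$ as under $P$, draw $U\sim\operatorname{Unif}(0,1)$ independently, and set
\begin{equation}\label{eq:uniform}
R=\One{U\le r_Z(X,Y)}.
\end{equation}
Then $(X,Z,R,Y)\sim P$, by the definition of $r_z$. Call the unit \emph{reachable} if $U\le r(X,Y)$. The probability of being reachable is $\Gamma_P$, and the probability of being reachable with $(X,Y)\in B$ is $\mu_P(B)$. Equation~\eqref{eq:uniform} is only a way of sampling from $P$, and places no assumption on it.

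\subsection{An impossibility result}

Our first result says that a set of finite measure can count only on the reachable units for its coverage.

\begin{theorem}\label{thm:necessary}
For every $\A\in\Omega_\alpha$ and every $P\in\Piv$, it holds under $P$ that
\begin{equation}\label{eq:key}
1-\alpha\le\EE{\mu_P(\Ch)}+\PP{\leb{\Ch(X_{n+1})}=\infty}.
\end{equation}
In particular, $L_P(\A)<\infty$ implies $\mathbb E[\mu_P(\Ch)]\ge1-\alpha$.
\end{theorem}

The proof replaces the outcome of every unreachable unit by a constant. Every respondent is reachable, so the data do not change. Reachability does not involve $Z$, so $Z$ remains an instrument. See Appendix~\ref{sec:proof_necessary}.

\subsection{A matching sufficient condition}

Conversely, coverage of the reachable units can be certified from the law of the observed data.

\begin{theorem}\label{thm:sufficient}
On $\Piv$, the measure $\mu_P$ is determined by $P_O$. Consequently, any oracle algorithm with $\mathbb E[\mu_P(\Ch)]\ge1-\alpha$ under a given $P\in\Piv$ becomes valid if it is made to return $\X\times\R$ at all oracle inputs other than $P_O$.
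\end{theorem}

In particular, every fixed set $B$ with $\mu_P(B)\ge1-\alpha$ gives a valid algorithm with $L_P(\A)=\lambda(B)$.

\subsection{A complete characterization}

Let $i_P$ be the density of the part of $\mu_P$ that is absolutely continuous with respect to $\lambda$, and define
\[
\Lambda_P=\lambda\{i_P>0\}=\EE{\leb{\{y:i_P(X,y)>0\}}}.
\]
The two preceding theorems give the characterization.

\begin{theorem}\label{thm:main}
For every $P\in\Piv$, the optimal expected width $L_P^*=\inf_{\A\in\Omega_\alpha}L_P(\A)$ satisfies
\[
\begin{cases}
L_P^*=\infty,&\text{if }\Gamma_P<1-\alpha,\\
L_P^*=\Lambda_P,&\text{if }\Gamma_P=1-\alpha,\\
L_P^*<\infty,&\text{if }\Gamma_P>1-\alpha.
\end{cases}
\]
\end{theorem}

\begin{remark}
Our $\Gamma_P$ is that of \citet[Definition~3.1]{lee2026}. They define $\Lambda_P$ when the observed subdistributions $\PP{R=1,Y\in\cdot\mid X=x,Z=z}$ have Lebesgue densities $q_z(x,\cdot)$, using $\max_zq_z$ in place of $i_P$. The two definitions agree. Indeed, in that case $r_z\,\mathrm dP_{X,Y}=q_z\,\mathrm d\lambda$ by Assumption~\ref{asm:iv}. Taking densities with respect to $P_{X,Y}+\lambda$ and maximizing over $z$ gives $\mathrm d\mu_P=(\max_zq_z)\,\mathrm d\lambda$.
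\end{remark}

Appendix~\ref{sec:details} computes $L_P^*$ in the third case, and also treats the particular score-based sets of \citet{lee2026}. Neither is needed for Theorem~\ref{thm:main}.

\section{Doubly robust inference}\label{sec:dr}

We now turn to the procedure that \citet{lee2026} propose when $P_O$ is unknown. Fix a score $s:\X\times\R\to\R$ and a policy $a:\X\times\R\to\Z$, and write $S=s(X,Y)$. Define
\[
H_{z,t}=R\,\One{S\le t,\ a(X,Y)=z},\qquad
m_{z,t}(x)=\EE{r_z(X,Y)\One{S\le t,\ a(X,Y)=z}\mid X=x}.
\]
The variable $H_{z,t}$ is observable, and $m_{z,t}(x)=\EE{H_{z,t}\mid X=x,Z=z}$ where $\kappa_z(x)>0$. Let $\hat\kappa_z$ and $\hat m_{z,t}$ be estimates fitted on independent training data, on which we condition. The procedure uses
\[
\psi_t(O)=1-\sum_{z\in\Z}\left[\hat m_{z,t}(X)+\frac{\One{Z=z}}{\hat\kappa_z(X)}\{H_{z,t}-\hat m_{z,t}(X)\}\right]
\]
and returns
\begin{equation}\label{eq:dr_set}
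\Ch(x)=\{y:s(x,y)\le\hat t\},\qquad
\hat t=\sup\left\{t\in\R:\frac1n\sum_{i=1}^n\psi_t(O_i)\ge\alpha\right\}.
\end{equation}

\begin{theorem}\label{thm:dr}
Let $P\in\Piv$ and $b>0$. If $0\le\hat m_{z,t}(X)\le1$ and $b\le\hat\kappa_z(X)\le1$ almost surely for all $z$ and $t$, then the set~\eqref{eq:dr_set} satisfies
\[
\PP{Y_{n+1}\in\Ch(X_{n+1})}\ge1-\alpha-\Delta-\left(|\Z|+\frac2b\right)\sqrt{\frac{\pi}{8n}},
\]
where $\Delta=b^{-1}\sum_{z}\|\hat\kappa_z-\kappa_z\|\cdot\sup_{t}\|\hat m_{z,t}-m_{z,t}\|$ and the norms are in $L^2(P_X)$.
\end{theorem}

The idea is to examine the empirical average in~\eqref{eq:dr_set} at a single point, just below the test score. That point is independent of the sample, so Hoeffding's inequality applies directly.

\section{Discussion}

\citet[Appendix~F]{lee2026} deduce the threshold $\PP{R=1}$ for the problem without an instrument from their IV theory. Our proof runs in the opposite direction. An instrument enlarges the respondents to the reachable units, whose distribution the oracle can recover, and the elementary argument for the problem without an instrument then applies to them.

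The real line plays little role in the construction. On another outcome space, one can overwrite the unreachable outcomes by any function of $(X,Y,U)$ and still obtain an IV distribution with the same observed law. This may be useful for studying other notions of the size of a prediction set.

\appendix

\section{Additional details}\label{sec:details}

\subsection{The optimal width above the threshold}

Choose the version of $i_P$ that equals $+\infty$ on a $\lambda$-null set carrying the singular part of $\mu_P$. Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} reduce the computation of $L_P^*$ to the Neyman--Pearson argument.

\begin{proposition}\label{prop:exact}
Let $P\in\Piv$ satisfy $\Gamma_P>1-\alpha$, and let $c=\sup\{u>0:\mu_P\{i_P\ge u\}\ge1-\alpha\}$. Then $c>0$. If $c=\infty$, then $L_P^*=0$. Otherwise,
\[
L_P^*=\lambda\{i_P>c\}+\frac{1-\alpha-\mu_P\{i_P>c\}}{c}.
\]
\end{proposition}

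\begin{proof}
Since $\mu_P\{i_P>0\}=\Gamma_P$, continuity of measure gives $c>0$ and $\mu_P(B_0)\le1-\alpha\le\mu_P(B_1)$, where $B_0=\{i_P>c\}$ and $B_1=\{i_P\ge c\}$. Also $\lambda(B_1)\le1/c$. If $c=\infty$, apply Theorem~\ref{thm:sufficient} to $B_1$.

Otherwise, randomize between $B_0$ and $B_1$ so that the expected $\mu_P$-mass is $1-\alpha$. As $\mu_P=c\lambda$ on $B_1\setminus B_0$, the expected width is the stated value, and Theorem~\ref{thm:sufficient} gives the upper bound. For the lower bound, $\mu_P\ge c\lambda$ on $B_0$ and $\mu_P\le c\lambda$ on its complement. Hence every valid algorithm with $L_P(\A)<\infty$ satisfies
\[
1-\alpha-cL_P(\A)\le\EE{\mu_P(\Ch)-c\lambda(\Ch)}\le\mu_P(B_0)-c\lambda(B_0),
\]
where the first inequality is Theorem~\ref{thm:necessary}.
\end{proof}

\subsection{Score-based oracle prediction sets}

For completeness, we record Theorems~3.3 and~3.4 of \citet{lee2026} in our notation. The argument here is essentially theirs; its exchangeability step is that of conformal risk control \citep{angelopoulos2024}. For a score $s:\X\times\R\to\R$ and $t\in\R$, let
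\[
\delta(t,x)=1-\int r(x,y)\One{s(x,y)\le t}\,\mathrm dP_{Y\mid X=x}(y).
\]
Set $\delta(+\infty,x)=0$ and $\inf\varnothing=+\infty$, and define
\[
t^{\mathrm{or}}=\inf\{t\in\R:\EE{\delta(t,X)}\le\alpha\},\qquad
t^{\mathrm{sor}}=\inf\left\{t\in\R:1+\sum_{i=1}^n\delta(t,X_i)\le(n+1)\alpha\right\}.
\]

\begin{proposition}\label{prop:score}
Under every $P\in\Piv$, the sets $\{s\le t^{\mathrm{or}}\}$ and $\{s\le t^{\mathrm{sor}}\}$ have coverage at least $1-\alpha$. If $\Gamma_P>1-\alpha$, then $t^{\mathrm{or}}<\infty$, so the first set has finite expected width for $s(x,y)=|y|$.
\end{proposition}

\begin{proof}
The function $\delta(\cdot,x)$ is nonincreasing and right-continuous, and it tends to one at $-\infty$. Since $r\le1$, it bounds $\PP{s(X,Y)>t\mid X=x}$ from above. The miscoverage of the first set is therefore at most $\EE{\delta(t^{\mathrm{or}},X)}\le\alpha$.

For the second set, let $\tilde t=\inf\{t\in\R:\sum_{i=1}^{n+1}\delta(t,X_i)\le(n+1)\alpha\}$. This threshold is symmetric in $X_1,\ldots,X_{n+1}$ and is at most $t^{\mathrm{sor}}$. As $t^{\mathrm{sor}}$ is independent of the test point, the miscoverage is at most
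\[
\EE{\delta(t^{\mathrm{sor}},X_{n+1})}\le\EE{\delta(\tilde t,X_{n+1})}
=\EE{\frac1{n+1}\sum_{i=1}^{n+1}\delta(\tilde t,X_i)}\le\alpha.
\]
The last claim holds because $\EE{\delta(t,X)}\to1-\Gamma_P$ as $t\to\infty$.
\end{proof}

\section{Proofs of theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:necessary}}\label{sec:proof_necessary}

Let $\Ch$ be the output of $\A$ under $P$. Independently, draw $(X,Z,R,Y)\sim P$ together with $U$ as in~\eqref{eq:uniform}. Fix $y_0\in\R$ and put
\[
Y'=\begin{cases}Y,&\text{if }U\le r(X,Y),\\ y_0,&\text{otherwise.}\end{cases}
\]
Since $r_Z\le r$, we have $RY'=RY$. Since $Z\indep(Y,U)\mid X$ and $Y'$ is a function of $(X,Y,U)$, we have $Z\indep Y'\mid X$. Thus the law $P'$ of $(X,Z,R,Y')$ belongs to $\Piv$ and satisfies $P'_O=P_O$, so $\Ch$ also serves as the output of $\A$ under $P'$. Validity at $P'$ gives
\[
1-\alpha\le\PP{Y'\in\Ch(X)}\le\EE{\mu_P(\Ch)}+\PP{y_0\in\Ch(X)},
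\]
with one term for each case in the definition of $Y'$. The average of the last term over $y_0\in[0,M]$ is at most $\mathbb E[\min\{1,\leb{\Ch(X)}/M\}]$. As $M\to\infty$, this tends to $\mathbb P\{\leb{\Ch(X)}=\infty\}$ by bounded convergence. \qed

\subsection{Proof of Theorem~\ref{thm:sufficient}}\label{sec:proof_sufficient}

For $a:\X\times\R\to\Z$, let $W_a=R\,\One{Z=a(X,RY)}/\kappa_Z(X)$. Assumption~\ref{asm:iv} gives $\PP{R=1,Z=z\mid X,Y}=\kappa_z(X)r_z(X,Y)$, so $\EE{W_a\mid X,Y}=r_{a(X,Y)}(X,Y)$. This is at most $r(X,Y)$, with equality when $a$ selects the first maximizer in a fixed ordering of $\Z$. Therefore
\[
\mu_P(B)=\max_a\EE{W_a\One{(X,RY)\in B}},
\]
which depends only on $P_O$.

Now run the modified algorithm under $Q\in\Piv$. If $Q_O\ne P_O$, its coverage is one. If $Q_O=P_O$, then $\Ch$ is distributed as under $P$ and $Q_{X,Y}\ge\mu_Q=\mu_P$, so its coverage is $\mathbb E[Q_{X,Y}(\Ch)]\ge\mathbb E[\mu_P(\Ch)]\ge1-\alpha$. \qed

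\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

If $\Gamma_P<1-\alpha$, Theorem~\ref{thm:necessary} rules out finite expected width, because $\mu_P(\Ch)\le\Gamma_P$.

If $\Gamma_P>1-\alpha$, then $\mu_P(\X\times[-t,t])\ge1-\alpha$ for some finite $t$, and Theorem~\ref{thm:sufficient} gives $L_P^*\le2t$.

If $\Gamma_P=1-\alpha$, Theorem~\ref{thm:necessary} forces a valid $\Ch$ of finite expected width to carry all of $\mu_P$, almost surely. It then contains $\lambda$-almost all of $\{i_P>0\}$, so $L_P^*\ge\Lambda_P$. Conversely, $\mu_P$ is carried by the union of $\{i_P>0\}$ and a $\lambda$-null set. Theorem~\ref{thm:sufficient}, applied to this union, gives $L_P^*\le\Lambda_P$. \qed

\subsection{Proof of Theorem~\ref{thm:dr}}

We start with the usual bias calculation, as in \citet{lee2026}. Since $\EE{\One{Z=z}H_{z,t}\mid X}=\kappa_z(X)m_{z,t}(X)$,
\[
\EE{\psi_t(O)}=1-\sum_{z}\EE{m_{z,t}(X)}-\sum_z\EE{\left(1-\frac{\kappa_z(X)}{\hat\kappa_z(X)}\right)\{\hat m_{z,t}(X)-m_{z,t}(X)\}}.
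\]
The first sum is at most $\PP{S\le t}$ because $r_z\le1$, and the second is at most $\Delta$ by the Cauchy--Schwarz inequality. Hence $\EE{\psi_t(O)}\ge\PP{S>t}-\Delta$. Moreover, $\psi_t(O)$ lies in a fixed interval of length $w=|\Z|+2/b$. By the inequality of \citet{hoeffding1963}, an average of $n$ independent copies falls below its mean by $v\ge0$ or more with probability at most $\exp(-2nv^2/w^2)$.

Let $p(u)=\PP{S\ge u}$ and $S_{n+1}=s(X_{n+1},Y_{n+1})$. Fix $\varepsilon>0$, condition on $S_{n+1}=u$, and take $t=u-\varepsilon$. Then $\EE{\psi_t(O)}\ge p(u)-\Delta$, whereas $t>\hat t$ forces $n^{-1}\sum_{i=1}^n\psi_t(O_i)<\alpha$. It follows that
\[
\PP{S_{n+1}-\varepsilon>\hat t}\le\EE{g(p(S_{n+1}))},\qquad\text{where } g(v)=\exp\{-2n(v-\alpha-\Delta)_+^2/w^2\}.
\]
The variable $p(S_{n+1})$ is a $p$-value, that is, $\PP{p(S_{n+1})\le v}\le v$ for $v\in[0,1]$. As $g$ is nonincreasing,
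\[
\EE{g(p(S_{n+1}))}\le\int_0^1g(v)\,\mathrm dv\le\alpha+\Delta+w\sqrt{\frac{\pi}{8n}}.
\]
Letting $\varepsilon\downarrow0$ proves the theorem. \qed

\end{document}
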